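\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[section]{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\smax}{softmax}
\DeclareMathOperator{\coarse}{coarse}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Deterministic Primal-Dual Algorithms with Sublinear Iterations for Linear Programs and Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two deterministic primal-dual algorithms, FWLP-S and FWLP-B, whose iterations provably read only a small fraction of the matrix. Let $T=\lceil\ln(mn)/\eps\rceil$. For every $\delta>0$ there is a constant $C$ such that they solve an $m\times n$ matrix game, or the saddle-point formulation of a standard-form linear program, to accuracy $\eps$ in time $\bigO(mnT^{\delta}+(m+n)T^{C})$. For matrix games, the best previous deterministic exponent of $1/\eps$ in the leading term was $2/3$, which is optimal for deterministic methods that access the matrix through matrix-vector products. Our leading term is within a factor $T^\delta$ of the $\Omega(mn)$ lower bound for all deterministic algorithms. We also show that after an $n\times n$ matrix has been preprocessed, every game with that matrix and any bounded linear terms can be solved deterministically in time $\tilde\bigO(n^{5/3}\eps^{-8/3})$.
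\end{abstract}

\section{Introduction}
The work of a first-order method on a large linear program is usually estimated as the number of iterations times the cost of a product with the constraint matrix. The first factor has been studied extensively. This paper concerns the second. We ask whether a deterministic method can read so little of the matrix in each iteration that the number of iterations hardly matters.

Consider the linear program and its dual
\begin{equation}\label{eq:lp}
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c\},
\end{equation}
where $A\in\R^{m\times n}$ has columns $a_1,\dots,a_n$. Hough and Vavasis \cite{HV} approach \eqref{eq:lp} through the saddle-point problem
\begin{equation}\label{eq:hv}
\min_{x\in\Delta}\max_{y\in\Gamma}\ \LL(x,y):=c^\top x+y^\top(b-Ax),
\end{equation}
with $\Delta=\{x\ge0:\|x\|_1\le\xi\}$ and $\Gamma=[-\eta,\eta]^m$. Their deterministic algorithms FWLP and FWLP-P take Frank-Wolfe steps in both variables. They point out that a sparse step lets one update $Ax$ from a few columns, and that constraints far from being the most violated can be skipped for a while. They give no bound on the resulting saving. We modify their iterations so that a saving can be guaranteed on every dense input.

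Write $\Sigma_d$ for the unit simplex in $\R^d$, and $\|\cdot\|$ for the Euclidean or spectral norm. We study $\min_{x\in\Sigma_n}\max_{y\in\Y}\LL(x,y)$ in three normalized cases.
\begin{itemize}
\item \emph{Simplex case:} $\Y=\Sigma_m$, and all entries of $A,b,c$ lie in $[-1,1]$. This includes zero-sum matrix games.
\item \emph{Box case:} $\Y=[-m^{-1/2},m^{-1/2}]^m$, and $\|a_j\|,\|b\|,\|c\|_\infty\le1$. This is \eqref{eq:hv} after rescaling.
\item \emph{Ball case:} $\Y$ is the unit ball, and the data are bounded as in the box case. This includes hard-margin support vector machines.
\end{itemize}
The goal is an \emph{$\eps$-solution}, that is, a pair in $\Sigma_n\times\Y$ with
\[
\gap(x,y):=\max_{y'\in\Y}\LL(x,y')-\min_{x'\in\Sigma_n}\LL(x',y)\le\eps .
\]
Throughout, $m,n\ge2$, $0<\eps\le1/2$ and $T:=\lceil\ln(mn)/\eps\rceil$. Time is measured on a random access machine with words of $\bigO(\log(mn/\eps))$ bits, and the data are fixed-point numbers of that length. Our main result, Theorem~\ref{thm:main}, is that for every $\delta>0$ an $\eps$-solution can be found deterministically, in all three cases, in time
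\begin{equation}\label{eq:main}
\bigO\bigl(mn\,T^{\delta}+(m+n)\,T^{C(\delta)}\bigr).
\end{equation}

The methods of Nemirovski \cite{Nem} and Nesterov \cite{Nes05} take time $\bigO(mnT)$. Karmarkar, O'Carroll and Sidford \cite{KOS} recently reduced the number of matrix-vector products to $\tilde\bigO(\eps^{-2/3})$ in the simplex and ball cases. Kornowski and Shamir \cite{KS} proved that deterministic algorithms using only such products cannot do better, up to logarithms. When $m$ and $n$ are large compared with $1/\eps$, the resulting leading term $mn\,\eps^{-2/3}$ is the best earlier deterministic bound that we know. Interior point methods depend only logarithmically on $\eps$, but on square problems they cost at least a square matrix multiplication \cite{vdB}. Fictitious play, a close relative of FWLP, reads one row and one column per iteration, but its rate can be an arbitrarily slow polynomial \cite{ALW}.

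With randomization much more was known. Grigoriadis and Khachiyan \cite{GK} solve matrix games in time $\tilde\bigO((m+n)/\eps^2)$ by sampling rows and columns; see also \cite{CHW,CJST}. They also proved that a deterministic algorithm needs $\Omega(mn)$ time even for constant $\eps$. The bound \eqref{eq:main} shows that, in the leading term, determinism costs little more than this one reading of the matrix.

Our algorithms use a compressed model of $A$. The model predicts most entries of a product well, but it can be badly wrong on a few, and those few may be exactly the violated constraints. We therefore use it only to choose which rows and columns to read. The iterates move in the chosen coordinates, and the reduced costs are updated exactly. It turns out that accuracy in the mean square suffices for making this choice.

Several ingredients come from earlier work. FWLP-S is a derandomization of the method of \cite{GK}, and its potential function is an entropic version of the one in \cite{HV}. FWLP-B is a block coordinate method \cite{Nes12} applied to Nesterov's smoothing, with blocks chosen according to their share of the gap, in the spirit of \cite{Osokin}. The model is a form of the weak regularity decomposition of Frieze and Kannan \cite{FK}, which was used to speed up Boolean products in \cite{BW}. Low-rank models also appear in \cite{KOS}. The deterministic constructions in \cite{FLZ,GLPW} take time $mn$ times a fixed power of the inverse accuracy. We reduce that power by using fast rectangular matrix multiplication \cite{LR}.

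Section~\ref{sec:alg} states the algorithms, and Sections~\ref{sec:S} and~\ref{sec:B} prove their convergence. Section~\ref{sec:impl} constructs the model and proves the running time bounds. These include a sublinear bound for repeated solves, which needs no fast matrix multiplication.

\section{FWLP-S and FWLP-B}\label{sec:alg}
For $z\in\R^d$, let $\lse(z)=\ln\sum_je^{z_j}$, and let $\smax(z)\in\Sigma_d$ be its gradient. If $p=\smax(z)$, then
\begin{gather}
\max_jz_j\le\lse(z)\le p^\top z+\ln d,\label{eq:lse1}\\
\lse(z+v)\le\lse(z)+p^\top v+\sum_jp_jv_j^2\quad\text{whenever }\|v\|_\infty\le1.\label{eq:lse2}
\end{gather}
The upper bound in \eqref{eq:lse1} holds because $\lse(z)-p^\top z$ is the entropy of $p$. Inequality \eqref{eq:lse2} follows from $e^t\le1+t+t^2$ for $|t|\le1$ and $\ln(1+t)\le t$.

Suppose that the columns of a matrix $Z$ have norm at most $\rho$, and let $p$ be a probability vector. A \emph{coarse product} $\coarse_K(Z,p)$ is any vector satisfying
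\begin{equation}\label{eq:coarse}
\|\coarse_K(Z,p)-Zp\|\le\rho/K.
\end{equation}
In the simplex case we take $\rho=\sqrt m$ for $Z=A$ and $\rho=\sqrt n$ for $Z=A^\top$. In the other cases we take $\rho=1$ for $Z=A$. Section~\ref{sec:coarse} shows how to compute a coarse product from about a $1/K$ fraction of the matrix.

The algorithm for the simplex case takes Frank-Wolfe steps over a restricted simplex. For $p\in\Sigma_d$, let
\[
\mathcal C_N(p):=\bigl\{r\in\Sigma_d:\ r_j=p_j\text{ if }p_j>N/d,\ \ r_j\le N/d\text{ otherwise}\bigr\}.
\]
This set contains $p$. To minimize a linear function over it, sort the free coordinates by cost and fill each to $N/d$ until the mass is used up. We always take this minimizer. All but at most one of its nonzero entries are at least $N/d$, so it has at most $d/N+1$ nonzero entries.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require Data $A,b,c$. Parameters $\alpha\in(0,1/2]$ and $N,K\ge1$.
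\State $x_0:=0$, $y_0:=0$.
\For{$k=0,1,\ldots$}
\State $p:=\smax(-\alpha k(c-A^\top y_k))$, \quad $q:=\smax(\alpha k(b-Ax_k))$.
\State $g:=c-\coarse_K(A^\top,q)$, \quad $g':=b-\coarse_K(A,p)$.
\State $r_{k+1}:=\argmin\{g^\top r:r\in\mathcal C_N(p)\}$.
\State $s_{k+1}:=\argmax\{g'^\top s:s\in\mathcal C_N(q)\}$.
\State $x_{k+1}:=\frac{k}{k+1}x_k+\frac1{k+1}r_{k+1}$, \quad $y_{k+1}:=\frac{k}{k+1}y_k+\frac1{k+1}s_{k+1}$.
\State Obtain $Ax_{k+1}$ and $A^\top y_{k+1}$ exactly from $Ar_{k+1}$ and $A^\top s_{k+1}$.
\EndFor
\end{algorithmic}
\caption{FWLP-S: sparse steps on two simplices.}
\end{algorithm}

In the box and ball cases, a sparse dual step of comparable size would leave $\Y$. We therefore update one block of coordinates at a time. Let $Q$ be either the box $[-m^{-1/2},m^{-1/2}]^m$ or $\R^m$, and put
\begin{equation}\label{eq:par}
\sigma:=\frac\eps5,\qquad \mu:=\frac{\sigma}{\ln(mn)},\qquad N:=\Bigl\lceil\frac{11}{\sigma\mu}\Bigr\rceil^2,\qquad K:=16N.
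\end{equation}
Then $\mu\le\sigma$ and $N=\bigO(T^4)$. For $\lambda\in[\sigma,4]$, FWLP-B seeks a saddle point of
\[
\LL_\lambda(x,y):=\LL(x,y)-\tfrac\lambda2\|y\|^2
\]
on $\Sigma_n\times Q$. We write $\gap_\lambda$ for the gap of this problem. Fix a partition $\I$ of the rows into at most $N$ blocks, each of size at most $\lceil m/N\rceil$. For $v\in\R^m$ and $I\in\I$, let $v_I$ agree with $v$ on $I$ and vanish elsewhere.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require Data $A,b,c$, the set $Q$, the weight $\lambda$, and the parameters \eqref{eq:par}.
\State $y:=0$.
\Loop
\State $p:=\smax((A^\top y-c)/\mu)$, \quad $g:=b-\coarse_K(A,p)$.
\State $s:=\proj_Q(g/\lambda)$, \quad $d:=s-y$.
\State For each $I\in\I$ compute
\begin{gather*}
V_I:=g^\top d_I-\tfrac\lambda2\bigl(\|s_I\|^2-\|y_I\|^2\bigr),\qquad w_I:=\sum_jp_j\|(a_j)_I\|^2,\\
\theta_I:=\Bigl(1+\frac{4w_I}{\lambda\mu}+\frac{\|d_I\|}{\mu}\Bigr)^{-1}.
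\end{gather*}
\State If $V:=\sum_IV_I\le\sigma$, return $(p,y)$.
\State Choose $I$ maximizing $\theta_IV_I$ and set $y:=y+\theta_Id_I$.
\State Update $A^\top y$ exactly from the rows in $I$.
\EndLoop
\end{algorithmic}
\caption{FWLP-B: dual steps on one block of rows.}
\end{algorithm}

The point $s$ has the same form as the perturbed dual step of FWLP-P. The difference is that only one block of $y$ moves toward it.

\section{Convergence analysis of FWLP-S}\label{sec:S}
We first show that the sparse steps do almost as well against $q$ and $p$ as the dense vectors that they replace. Nothing else about them is needed. In particular, $Ar_{k+1}$ need not be close to $Ap$.

\begin{lemma}\label{lem:cross}
In every iteration of FWLP-S,
\[
\LL(r_{k+1},q)-\LL(p,s_{k+1})\le3\sqrt N/K.
\]
\end{lemma}
\begin{proof}
Write $r=r_{k+1}$ and $s=s_{k+1}$. Wherever $r$ and $p$ differ, both lie in $[0,N/n]$. Hence
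\[
\|r-p\|^2\le\|r-p\|_\infty\|r-p\|_1\le2N/n.
\]
Since $p\in\mathcal C_N(p)$, we have $g^\top(r-p)\le0$. By \eqref{eq:coarse},
\[
\LL(r,q)-\LL(p,q)=(c-A^\top q)^\top(r-p)\le\frac{\sqrt n}{K}\sqrt{\frac{2N}{n}}=\frac{\sqrt{2N}}K.
\]
The same argument gives $\LL(p,q)-\LL(p,s)=(b-Ap)^\top(q-s)\le\sqrt{2N}/K$. Add the two bounds.
\end{proof}

\begin{theorem}\label{thm:S}
In the simplex case, the iterates of FWLP-S satisfy, for $k\ge1$,
\[
\gap(x_k,y_k)\le\frac{\ln(mn)}{\alpha k}+8\alpha+\frac{3\sqrt N}{K}.
\]
Thus the gap is at most $3\eps/4$ if $\alpha=\eps/32$, $k\ge128\ln(mn)/\eps^2$ and $K\ge12\sqrt N/\eps$.
\end{theorem}
\begin{proof}
Define the potential function
\[
U_k:=\frac1\alpha\lse\bigl(-\alpha k(c-A^\top y_k)\bigr)+\frac1\alpha\lse\bigl(\alpha k(b-Ax_k)\bigr)+k(c^\top x_k-b^\top y_k).
\]
Then $U_0=\ln(mn)/\alpha$, and \eqref{eq:lse1} gives $U_k\ge k\gap(x_k,y_k)$. From $k$ to $k+1$, the two arguments of $\lse$ change by $-\alpha(c-A^\top s)$ and $\alpha(b-Ar)$, where $r=r_{k+1}$ and $s=s_{k+1}$. The entries of these vectors are at most $2\alpha\le1$ in absolute value. By \eqref{eq:lse2},
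\begin{align}
U_{k+1}-U_k&\le-p^\top(c-A^\top s)+q^\top(b-Ar)+c^\top r-b^\top s+8\alpha\notag\\
&=\LL(r,q)-\LL(p,s)+8\alpha.\label{eq:rec}
\end{align}
Apply Lemma~\ref{lem:cross} and sum over the iterations.
\end{proof}

The number of iterations does not depend on $N$. We can therefore take $N$ larger than the number of iterations, at the price of a more accurate coarse product.

\section{Convergence analysis of FWLP-B}\label{sec:B}
Here the potential function is the smoothed dual objective
\[
D(y):=F(y)-\tfrac\lambda2\|y\|^2,\qquad F(y):=b^\top y-\mu\lse\bigl((A^\top y-c)/\mu\bigr).
\]
Let $D^*=\max_QD$. The function $F$ is concave, and its gradient $b-Ap$ has norm at most $2$. Hence
\begin{equation}\label{eq:growth}
D(y)\le D(0)+2\|y\|-\tfrac\lambda2\|y\|^2.
\end{equation}
We show that each iteration, which updates a $1/N$ fraction of the rows, removes an $\Omega(1/N)$ fraction of $D^*-D(y)$.

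\subsection{Bounding the progress of one iteration}

\begin{lemma}\label{lem:V}
Consider an iteration at which $D(y)\ge D(0)$. Then $\|y\|\le4/\lambda$, $\|d\|\le7/\sigma$, and
\[
D^*-D(y)\le V+\sigma,\qquad \gap_\lambda(p,y)\le V+2\sigma.
\]
\end{lemma}
\begin{proof}
The bound on $y$ follows from \eqref{eq:growth}. Since $0\in Q$, we have $\|s\|\le\|g\|/\lambda\le3/\lambda$, which gives the bound on $d$. Put $\bar g=b-Ap$ and
\[
\bar V:=\max_{y'\in Q}\LL_\lambda(p,y')-\LL_\lambda(p,y)
=\max_{y'\in Q}\Bigl\{\bar g^\top(y'-y)-\tfrac\lambda2\bigl(\|y'\|^2-\|y\|^2\bigr)\Bigr\}.
\]
The maximizer $\proj_Q(\bar g/\lambda)$ has norm at most $2/\lambda$, so it is within $6/\sig$ of $y$. The same maximum with $g$ in place of $\bar g$ equals $V$. Therefore $\bar V\le V+6/(K\sigma)\le V+\sigma$.

Concavity of $F$ gives $D^*-D(y)\le\bar V$. By \eqref{eq:lse1} and $\mu\ln n\le\sigma$,
\[
\min_{x\in\Sigma_n}\LL_\lambda(x,y)\ge D(y)\ge\LL_\lambda(p,y)-\sigma,
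\]
so $\gap_\lambda(p,y)\le\bar V+\sigma$.
\end{proof}

\begin{lemma}\label{lem:gain}
If $D(y)\ge D(0)$ and $V>\sigma$, then the next iterate $y^+$ lies in $Q$ and
\begin{equation}\label{eq:gain}
D(y^+)-D(y)\ge\frac{V}{8N}+\frac{\sigma}{16N}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a block $I$ and write $\theta=\theta_I$. The set $Q$ is a product of intervals and $\theta\le1$, so $y+\theta d_I\in Q$. Each $s_i$ maximizes the $\lambda$-strongly concave function $g_it-\lambda t^2/2$ on an interval containing $y_i$. Hence
\begin{equation}\label{eq:sc}
V_I\ge\tfrac\lambda2\|d_I\|^2.
\end{equation}

By definition $\theta\|d_I\|\le\mu$. Every entry of $\theta A^\top d_I/\mu$ is therefore at most $1$ in absolute value, and \eqref{eq:lse2} applies. Since $(a_j^\top d_I)^2\le\|(a_j)_I\|^2\|d_I\|^2$, we obtain
\[
F(y+\theta d_I)-F(y)\ge\theta(b-Ap)^\top d_I-\frac{\theta^2w_I}{\mu}\|d_I\|^2.
\]
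By \eqref{eq:coarse}, the first term on the right is at least $\theta g^\top d_I-\mu/K$. By \eqref{eq:sc} and $\theta w_I\le\lambda\mu/4$, the subtracted term is at most $\theta V_I/2$. Convexity gives
\[
\|y+\theta d_I\|^2-\|y\|^2\le\theta\bigl(\|s_I\|^2-\|y_I\|^2\bigr).
\]
Combining these estimates,
\begin{equation}\label{eq:block}
D(y+\theta_Id_I)-D(y)\ge\tfrac12\theta_IV_I-\mu/K.
\end{equation}

Next, $\sum_Iw_I=\sum_jp_j\|a_j\|^2\le1$ and $\sum_I\|d_I\|\le\sqrt N\|d\|\le7\sqrt N/\sigma$. Thus
\[
\sum_I\theta_I^{-1}\le N+\frac{4+7\sqrt N}{\sigma\mu}\le2N
\]
by \eqref{eq:par}. Since $V=\sum_I\theta_I^{-1}(\theta_IV_I)$, the chosen block has $\theta_IV_I\ge V/(2N)$. For this block, \eqref{eq:block} gives a gain of at least $V/(4N)-\sigma/(16N)$. This implies \eqref{eq:gain} because $V>\sigma$.
\end{proof}

\begin{theorem}\label{thm:Breg}
FWLP-B stops after $\bigO(N\log T)$ iterations. Its output satisfies $\gap_\lambda(p,y)\le3\sigma$ and $\|y\|\le4/\lambda$.
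\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gain} and induction, $D(y)\ge D(0)$ throughout. The claims about the output follow from Lemma~\ref{lem:V}. Let $E_k$ be the value of $D^*-D(y)$ after $k$ updates. By \eqref{eq:growth}, $E_0\le2/\sigma$. If the next iteration does not stop, then $E_k\le2V$ and
\[
E_k\ge E_k-E_{k+1}\ge\frac V{8N}\ge\max\Bigl\{\frac{E_k}{16N},\frac\sigma{8N}\Bigr\}.
\]
Consequently $\sigma/(8N)\le E_k\le(2/\sigma)e^{-k/(16N)}$, so $k\le16N\ln(16N/\sigma^2)$.
\end{proof}

\subsection{Removing the regularization}

\begin{theorem}\label{thm:B}
A pair with gap at most $3\eps/4$ is obtained from one run of FWLP-B in the box case, and from $\bigO(\log T)$ runs in the ball case.
\end{theorem}
\begin{proof}
Take $Q=\Y$ in the box case and $Q=\R^m$ in the ball case. In both cases $\Y\subseteq Q$, and $\Y$ lies in the unit ball. The formula for $\gap(x,y)$ defines a convex function on $\Sigma_n\times\R^m$. By Theorem~\ref{thm:Breg}, the output $(x_\lambda,y_\lambda)$ of the run with weight $\lambda$ satisfies
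\begin{equation}\label{eq:unreg}
\gap(x_\lambda,y_\lambda)\le3\sigma+\tfrac\lambda2\bigl(1-\|y_\lambda\|^2\bigr).
\end{equation}
Start with $\lambda=\sigma$. If $y_\sigma\in\Y$, which always holds in the box case, then the gap is at most $3.5\sigma<3\eps/4$.

Otherwise we are in the ball case and $\|y_\sigma\|>1$. The run with $\lambda=4$ returns a vector of norm at most $1$. Bisection therefore finds weights $\lambda<\lambda'\le\lambda+\sigma$ with $\|y_\lambda\|>1\ge\|y_{\lambda'}\|$ in $\bigO(\log T)$ runs. Choose $t\in[0,1]$ with $t\|y_\lambda\|^2+(1-t)\|y_{\lambda'}\|^2=1$, and average the two outputs with weights $t$ and $1-t$. The averaged dual vector lies in the ball. By convexity and \eqref{eq:unreg}, the gap is at most
\[
3\sigma+\tfrac12(\lambda'-\lambda)(1-t)\bigl(1-\|y_{\lambda'}\|^2\bigr)\le3.5\sigma.\qedhere
\]
\end{proof}

\section{Efficient implementation}\label{sec:impl}

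\subsection{Coarse products}\label{sec:coarse}
We cut the matrix into short strips of rows and approximate each strip by linear combinations of a few of its own rows. These rows can be found from the Gram matrix of the strip. The trace estimate below is the usual one for pivoted Cholesky factorization; see \cite{CETW}.

\begin{lemma}\label{lem:chol}
Let $B$ be a matrix with $h$ rows, and let $1\le R\le h$ be an integer. Suppose that $G=BB^\top$ is given, with entries of $\bigO(1)$ words. In time $h^{\bigO(1)}$ one can find a submatrix $B_S$ consisting of at most $R$ rows, and a rational matrix $W$, such that
\[
\|B-WB_S\|^2\le\|B\|_F^2/\sqrt R.
\]
\end{lemma}
\begin{proof}
Put $G_0=G$. If $G_t\ne0$, choose $i$ maximizing $(G_t^2)_{ii}/(G_t)_{ii}$ among the indices with $(G_t)_{ii}>0$. Add $i$ to $S$ and set
\[
G_{t+1}=G_t-\frac{G_te_ie_i^\top G_t}{(G_t)_{ii}},
\]
where $e_i$ is the $i$th unit vector. At every stage $G_t$ is the Schur complement $G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot}$. It equals $(B-WB_S)(B-WB_S)^\top$ for $W=G_{\cdot S}G_{SS}^{-1}$. If $G_t=0$ for some $t\le R$, we are done.

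Otherwise, $0\preceq G_{t+1}\preceq G_t$, and the choice of $i$ gives
\[
\tr G_t-\tr G_{t+1}=\frac{(G_t^2)_{ii}}{(G_t)_{ii}}\ge\frac{\tr(G_t^2)}{\tr G_t}\ge\frac{\|G_R\|^2}{\tr G}\qquad(t<R).
\]
Summing over $t$ yields $\|G_R\|\le\tr G/\sqrt R$, which is the claim. The entries of $G_t$ and $W$ are ratios of minors of $G$. They occupy $h^{\bigO(1)}$ words, so the exact computation takes time $h^{\bigO(1)}$.
\end{proof}

Computing $BB^\top$ directly costs $h$ operations per entry of $B$. We avoid this by using a theorem of Lotti and Romani \cite{LR}; see also \cite{HP}. It states that the exponent of rectangular matrix multiplication satisfies $\omega(1,\ell,1)-\ell\to1$ as $\ell\to\infty$. Explicitly, for each $\beta>0$ there are integers $\ell$ and $h_0\ge2$, and a bilinear algorithm over $\mathbb Q$, that multiplies an $h_0\times h_0^\ell$ matrix by an $h_0^\ell\times h_0$ matrix with at most $h_0^{\ell+1+\beta}$ multiplications.

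\begin{lemma}\label{lem:gram}
For each $\beta>0$ there is an integer $\ell$ such that the Gram matrix of an $h\times n$ matrix with word-size entries can be computed exactly in time $\bigO(nh^{1+\beta}+h^{\ell+1+\beta})$.
\end{lemma}
\begin{proof}
Pad with zeros so that $h$ is a power of $h_0$. Split the columns into $\lceil n/h^\ell\rceil$ groups of size $h^\ell$, padding the last group, and add the Gram matrices of the groups. Applying the bilinear algorithm recursively to one group takes time
\[
t(h)\le h_0^{\ell+1+\beta}\,t(h/h_0)+\bigO(h^{\ell+1}),
\]
so $t(h)=\bigO(h^{\ell+1+\beta})$. After the denominators of the bilinear algorithm are cleared, each of the $\bigO(\log h)$ levels adds only $\bigO(1)$ bits to the integers involved.
\end{proof}

\begin{theorem}\label{thm:coarse}
For each $\gamma>0$ there is a constant $C$ with the following property. Let $K\ge2$ be an integer that fits in $\bigO(1)$ words. An $m\times n$ matrix $Z$ can be preprocessed deterministically in time $\bigO(mnK^\gamma+(m+n)K^C)$, reading each entry once. Each coarse product $\coarse_K(Z,p)$ then takes time
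\[
\bigO(mn/K)+(m+n)K^{\bigO(1)}.
\]
\end{theorem}
\begin{proof}
Let $R=K^6$, $h=K^7$ and $\beta=\gamma/7$. Cut $Z$ into at most $m/h+1$ strips of $h$ rows, padding the last with zeros. Copy each strip into memory in turn and apply Lemmas~\ref{lem:gram} and~\ref{lem:chol}. This takes the stated time. Let $M$ be the matrix whose strips are the products $WB_S$, kept in factored form. If the columns of $Z$ have norm at most $\rho$, then summing over the strips gives
\[
\|Z-M\|^2\le\|Z\|_F^2/\sqrt R\le n\rho^2/K^3.
\]

Given $p\in\Sigma_n$, write $p=p'+p''$, where $p'$ holds the entries larger than $K/n$. Return $Zp'+Mp''$. Since $\|p''\|^2\le K/n$, the error $\|(Z-M)p''\|$ is at most $\rho/K$.

The vector $p'$ has at most $n/K$ nonzero entries, so $Zp'$ costs $\bigO(mn/K)$. The matrices $B_S$ have at most $m/K+R$ rows in total, so the products $B_Sp''$ cost $\bigO(mn/K+nR)$. Multiplying them exactly by the matrices $W$ costs $h^{\bigO(1)}$ per strip.
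\end{proof}

\subsection{Finite precision}\label{sec:prec}
Sections~\ref{sec:S} and~\ref{sec:B} assume exact arithmetic. Unit-cost operations on long numbers could hide work, so we check that short words suffice. Let $\nu$ be a power of two of size $(mnT)^{-C_0}$, where $C_0$ is a sufficiently large constant. Exponentials, logarithms and square roots are evaluated to accuracy $\nu$, in time polylogarithmic in $mnT$. Softmax vectors are replaced by nearby probability vectors with entries in $\nu\mathbb Z$. Coarse products are computed with parameter $2K$ and then rounded, so that \eqref{eq:coarse} still holds.

In FWLP-S we round $r_{k+1}$ and $s_{k+1}$ to probability vectors with entries in $\nu\mathbb Z$, without enlarging their supports. We store $kx_k$, $ky_k$ and their products with $A$ and $A^\top$ exactly. Inequality \eqref{eq:rec} holds for arbitrary probability vectors $r,s$, so it is unaffected. The bound of Lemma~\ref{lem:cross} changes by $\bigO((m+n)\nu)$.

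In FWLP-B we round $\theta_I$ down and round the updated block of $y$ toward zero. Then $y$ stays in $Q$, and $A^\top y$ is stored exactly. All vectors $g,s,y$ have norm $\bigO(T)$, and $D$ is $\bigO(1)$-Lipschitz near the iterates. Rounding therefore changes the stopping test and the gain of an iteration by at most $(mnT)^{\bigO(1)}\nu$. The term $\sigma/(16N)$ in \eqref{eq:gain}, which Theorem~\ref{thm:Breg} does not use, absorbs the change in the gain.

Both analyses consist of one-step inequalities at the stored iterate, so rounding errors do not compound. The margin between $3\eps/4$ and $\eps$ covers the remaining errors, including the rounding of the output.

\subsection{Running times}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C$ such that, in the simplex, box and ball cases, a deterministic algorithm finds an $\eps$-solution in time
\[
\bigO\bigl(mnT^\delta+(m+n)T^C\bigr).
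\]
The preprocessing reads each entry of $A$ at most twice and does not depend on $b$ or $c$. Apart from an additive $(m+n)T^{\bigO(1)}$, all the iterations together take time $\bigO(mn/T)$ in the simplex case, $\bigO(mn\log T)$ in the box case, and $\bigO(mn\log^2T)$ in the ball case.
\end{theorem}
\begin{proof}
In the simplex case take $\alpha=\eps/32$, $N=T^3$ and $K=12T^3$. Since $T\ge1/\eps$, Theorem~\ref{thm:S} shows that $128T^2$ iterations suffice. Preprocess $A$ and $A^\top$ by Theorem~\ref{thm:coarse}. An iteration computes two coarse products, sorts two vectors, and reads at most $n/N+1$ columns and $m/N+1$ rows for the exact updates. It costs $\bigO(mn/T^3)+(m+n)T^{\bigO(1)}$.

In the other cases use the parameters \eqref{eq:par}. Preprocess $A$, and tabulate the numbers $\|(a_j)_I\|^2$ in time $\bigO(mn)$. An iteration computes one coarse product, obtains all the $w_I$ from the table in time $\bigO(Nn)$, and reads at most $\lceil m/N\rceil$ rows for the exact update. It costs $\bigO(mn/N)+(m+n)T^{\bigO(1)}$. Theorems~\ref{thm:Breg} and~\ref{thm:B} give the stated totals.

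In every case $K=\bigO(T^4)$. Taking $\gamma=\delta/4$ in Theorem~\ref{thm:coarse} bounds the preprocessing time.
\end{proof}

We now return to the linear program. The step from the gap to the residuals below is the one used in \cite{HV}.

\begin{theorem}\label{thm:lp}
Suppose that \eqref{eq:lp} has an optimal pair with $2\|x^*\|_1\le\xi$ and $2\|y^*\|_\infty\le\eta$, where $\xi,\eta>0$ are given. Let
\[
L:=\xi\max\bigl\{\eta\sqrt m\max_j\|a_j\|,\ \|c\|_\infty\bigr\}>0.
\]
Within the time bound of Theorem~\ref{thm:main}, a deterministic algorithm finds $x\ge0$ and $y$ such that
\[
\|Ax-b\|_1\le\frac{2\eps L}\eta,\qquad \max_j(a_j^\top y-c_j)\le\frac{2\eps L}\xi,\qquad c^\top x-b^\top y\le\eps L.
\]
\end{theorem}
\begin{proof}
Append a zero column with zero cost, divide $x$ by $\xi$ and $y$ by $\eta\sqrt m$, and divide $\LL$ by $L$. Since $\|b\|=\|Ax^*\|\le\xi\max_j\|a_j\|$, this turns \eqref{eq:hv} into the box case. Let $u=\|Ax-b\|_1$ and $v=\max\{0,\max_j(a_j^\top y-c_j)\}$. An $\eps$-solution, scaled back, satisfies
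\[
c^\top x-b^\top y+\eta u+\xi v\le\eps L.
\]
This gives the third bound. Moreover,
\[
c^\top x\ge(y^*)^\top Ax\ge b^\top y^*-\tfrac\eta2u,\qquad b^\top y=(x^*)^\top A^\top y\le c^\top x^*+\tfrac\xi2v.
\]
Since $b^\top y^*=c^\top x^*$, it follows that $\eta u+\xi v\le2\eps L$.
\end{proof}

Fast matrix multiplication enters only in the preprocessing. If one matrix is used with many vectors $b,c$, a singular value decomposition can serve as the model, and the exponents become small.

\begin{theorem}\label{thm:many}
Consider the simplex case with $m=n$ and $\eps\ge n^{-1/2}$. After a deterministic polynomial-time preprocessing of $A$, an $\eps$-solution for any given $b,c\in[-1,1]^n$ can be found deterministically in time $\tilde\bigO(n^{5/3}\eps^{-8/3})$.
\end{theorem}
\begin{proof}
Let $N=\lceil(n\eps^2)^{1/3}\rceil$, $K=12\sqrt N/\eps$ and $R=\lceil16NK^2\rceil=\bigO(N^2/\eps^2)$. The best approximation of $A$ of rank at most $R$ has spectral error at most $\|A\|_F/\sqrt R\le n/\sqrt R$. An approximate singular value decomposition, which can be computed deterministically in polynomial time \cite{PC}, therefore gives a factored matrix $M$ of rank at most $R$, with word-size entries and $\|A-M\|\le2n/\sqrt R$.

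Compute coarse products as in Theorem~\ref{thm:coarse}, using $M$ or $M^\top$ as the model and $N/n$ as the threshold. The error is at most
\[
\frac{2n}{\sqrt R}\sqrt{\frac Nn}\le\frac{\sqrt n}{2K}.
\]
An iteration of FWLP-S then costs $\tilde\bigO(n^2/N+nR)=\tilde\bigO(n^{5/3}\eps^{-2/3})$. By Theorem~\ref{thm:S}, $\bigO(\eps^{-2}\log n)$ iterations suffice.
\end{proof}

\section{Conclusion}
Reading only part of the matrix in each iteration, as proposed in \cite{HV}, can be made into a worst-case advantage without randomization. For dense problems, the exponent of $1/\eps$ in the leading term of the deterministic running time can be made arbitrarily small. In particular, the known lower bounds on the number of matrix-vector products do not carry over to running time.

Theorem~\ref{thm:main} is an asymptotic result. With the known estimates for rectangular matrix multiplication, $C$ grows exponentially in $1/\delta$. The bound improves on earlier ones only when both $m$ and $n$ exceed a large power of $T$. We have not removed the factor $T^\delta$. A deterministic construction of the model in time $\tilde\bigO(mn)+(m+n)K^{\bigO(1)}$ would replace it by logarithms.

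Two further questions remain open. The first is whether $mn$ can be replaced by the number of nonzero entries of $A$. The second concerns the box case, where we measure columns by $\sqrt m\|a_j\|$. This is at most the quantity $\sqrt m\|A\|$ in the bounds of \cite{HV}, but Sherman's method \cite{Sherman} needs only $\|a_j\|_1$. We do not know whether \eqref{eq:main} holds under that weaker normalization.

\end{document}
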